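# Optimal Interactive Collaborative Filtering: Stretch $1+\varepsilon$ in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the interactive recommendation model of Alon, Awerbuch, Azar and Patt-Shamir. Each of $n$ users rates one of $m$ items per round, and at the end all remaining ratings must be predicted. The rating matrix is arbitrary. An algorithm has stretch $\rho$ if every user who belongs to a group of $k$ users of diameter $D$ incurs error at most $\rho D$. Earlier algorithms reach some constant stretch with polylogarithmic overhead, leaving open both the best stretch and the best number of rounds. We determine both. Our algorithm achieves stretch $1+\varepsilon$ with high probability in $O(\varepsilon^{-4}\frac{m+n}{k}\log(mn))$ rounds, runs in polynomial time, and does not need to know $D$. Information-theoretic lower bounds show that, at this confidence, the number of rounds is of optimal order for every fixed stretch above one, unless it is faster to rate everything. Any stretch below one requires $\Omega(m)$ rounds.

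## 1 Introduction

A person can try only a small part of a catalogue, yet a recommender is expected to say what that person would think of the rest. This is possible when other people have similar tastes. The system must then find those people from very few ratings, even if their agreement is much finer than a small random sample could detect.

This paper asks how many ratings per user the task requires, and how accurate the answer can be, when nothing is assumed about the population. We find that each user can be predicted essentially as well as if we had the complete rating vectors of that user's nearest neighbors and copied a random one.

### 1.1 The Interactive Model

We use the model of [1, 2]. Time proceeds in rounds. In each round every user rates one item chosen by the algorithm, and the result becomes public. A *community* is any set of at least $k$ users, and we write $\alpha=k/n$. Communities may overlap, they need not be separated, and their diameters may be very different. Each user's error is compared with the diameter of the tightest community containing that user. Section 2 gives the definitions.

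### 1.2 Our Contributions

We make two contributions.

1. We give an algorithm with stretch $1+\varepsilon$ whose number of rounds has a single logarithmic factor. It competes with the *average* distance to the $k$ nearest users, which is a stronger benchmark than the diameter. It also handles ratings on any integer scale.
2. We prove matching lower bounds on the number of rounds and on the stretch.

The algorithm asks all users to rate an item only when that item divides a group of users who have looked alike so far. We bound the number of such items with a potential function, the expected weight of a minimum spanning tree on a random sample of users. One potential covers all distance scales, so no search over $D$ is needed.

### 1.3 Comparison to Related Work

The table lists the strongest guarantees known to us in this model, for $m=n$ and polynomially small failure probability.

| Reference | Diameter | Error | Rounds |
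|---|---|---|---|
| Awerbuch et al. [2] | $D=0$ | $0$ | $O(\alpha^{-1}\log n)$ |
| Alon et al. [1] | given $D$ | $O(D/\alpha)$ | $O(\alpha^{-2}\log^{7/2}n)$ |
| Gilbert et al. [7]; Nisgav and Patt-Shamir [9] | any $D$ | $O(D)$ | $O(\alpha^{-1}\log^{c}n)$, $c>1$ |
| This paper | any $D$, unknown | $(1+\varepsilon)D$ | $O(\varepsilon^{-4}\alpha^{-1}\log n)$ |

Thus approximate agreement costs no more rounds, up to a constant, than exact agreement. Non-binary ratings were studied in [3]. The algorithm of [7] also tolerates a limited number of users who lie adaptively. We assume, as in [1], that answers come from a fixed matrix.

Several ingredients have precedents. Dividing exploration into items rated by everyone and items rated by a few users appears in the committee method of Drineas, Kerenidis and Raghavan [6], and in the algorithm of Karzand and Bresler [8] for a random type model. Asking for labels only where plausible predictors disagree is the principle of disagreement-based active learning [4, 5]. There the predictors are known and there is one target. Here the predictors are the unknown rows of other users, and one set of questions must serve $n$ targets. One step of our lower bound is a direct product argument for decision trees with separate budgets, of the kind studied by Shaltiel [10].

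### 1.4 Notation

We write $[a]=\{1,\dots,a\}$, and $\mathbf 1\{\cdot\}$ is an indicator. Logarithms are natural, and $C$ denotes a universal constant.

## 2 Model

### 2.1 Problem Setup and Performance Metrics

There are $n$ users and $m$ items. User $u$ has a hidden rating $L_{u,i}$ for item $i$, and $L_u$ denotes the row of $u$. In each of $T$ rounds the algorithm selects at most one item for each user and observes those ratings. Its choices may depend on all earlier observations and on shared random bits. It then outputs an estimate $\widehat L_u$ of every row. Set
$$\mathrm{err}(u)=\|\widehat L_u-L_u\|_1,\qquad d(u,v)=\|L_u-L_v\|_1 .$$

Fix an integer $k\le n$ and a failure probability $\delta$. An algorithm has **stretch $\rho$** if, for every matrix, with probability at least $1-\delta$,
$$\mathrm{err}(u)\le\rho\cdot\max_{v,v'\in M}d(v,v')\quad\text{for all }M\subseteq[n]\text{ with }|M|\ge k\text{ and all }u\in M .$$

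### 2.2 User Preferences

The matrix $L\in\{0,\dots,G\}^{n\times m}$ is arbitrary and is fixed before the interaction. The case $G=1$ is the like/dislike model of [1]. Define
$$R_k(u)=\min_{|M|=k}\ \frac1k\sum_{v\in M}d(u,v).$$
This is at most the diameter of any community containing $u$. A guarantee $\mathrm{err}(u)\le\rho R_k(u)$ for all $u$ therefore implies stretch $\rho$.

## 3 Main Result

### 3.1 Conceptual Preliminaries

**Covering the items.** A community can share the work of rating $m$ items, at a cost of $m/k$ rounds. Its members are unknown, so some redundancy is needed to ensure that no item is missed.

**Placing the users.** A user may have to choose among $n/k$ communities, each recognizable only on its own set of items. Users deviate from their communities, so this also requires redundancy.

**Choosing the comparisons.** Suppose two large groups differ on a single item. Every member must then rate that particular item. Comparing users on uniformly random items would take order $m$ rounds, so the algorithm must find the items worth comparing on.

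### 3.2 Theorem Statement

**Theorem 1 (Main Result).** *Let $k\le n/4$ and $\delta\le1/16$.*

*(i) For every $\varepsilon\in(0,1]$, algorithm* Reconstruct *uses at most*
$$\frac{C}{\varepsilon^4}\cdot\frac{m+n}{k}\,\log\frac{mnG}{\delta}$$
*rounds. With probability at least $1-\delta$ it achieves $\mathrm{err}(u)\le(1+\varepsilon)R_k(u)$ for all users $u$.*

*(ii) Already for $G=1$, any algorithm with stretch $\rho\ge1$ has*
$$T\ \ge\ \frac1{96}\min\left\{\frac m\rho,\ \ \frac mk\log\frac1\delta+\frac nk\cdot\frac{\log(n/\delta)}{\log(6\rho)}\right\}.$$

*(iii) Already for $G=1$, any algorithm with stretch $\rho<1$ has $T\ge(1-\delta)m-1$.*

*Consequently, if $G=1$ and either $\delta\le1/m$ or $m\le n$, the optimal number of rounds for each fixed stretch $\rho>1$ is*
$$\Theta\left(\min\left\{m,\ \frac{m+n}{k}\log\frac{mn}{\delta}\right\}\right).$$

**Corollary 2 (Clustered Matrices).** *On the event in Theorem 1(i), the following holds for every partition of the users into groups of size at least $k$ and every choice of one center per group. If $c(u)$ is the center of the group of $u$, then*
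$$\sum_u\mathrm{err}(u)\le2(1+\varepsilon)\sum_u\|L_u-c(u)\|_1 .$$

Appendix B derives both statements from the lower bounds in Section 4 and the upper bound in Theorem 7.

### 3.3 Discussion of Main Result

- For $m=n$ and $\alpha\le 1/4$, the optimal number of rounds is $\Theta(\min\{n,\alpha^{-1}\log n\})$, even at constant confidence.
- Allowing stretch $100$ in place of $1.01$ saves only a constant factor in rounds. Below stretch one, collaboration saves almost nothing.
- The algorithm receives no distance parameter. The parameter $k$ can be set from the available number of rounds.
- The guarantee has no additive error. A user with $k-1$ exact copies is recovered exactly.
- We do not claim that the dependence on $\varepsilon$ is optimal. When $m\gg n$ and $\delta$ is not polynomially small, the bounds can differ by a logarithmic factor.

## 4 Information-theoretic Lower Bound on the Number of Rounds

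Throughout this section $G=1$, $k\le n/4$ and $\delta\le1/16$.

**High-level strategy.** We identify three ways to fail. A community may be missed on an item, a user may be placed in the wrong community, or a user's private deviation may go unseen. In each case we draw a random matrix and follow the algorithm along the path on which the relevant answers are all zero.

### 4.1 A Community Is Missed on an Item

**Proposition 3.** *Any algorithm with finite stretch has $T\ge\frac m8\min\{1,\frac1k\log\frac1\delta\}$.*

*Proof.* Assume $T\le m/8$. Fix the random bits and run the algorithm on the zero matrix. Let $S_i$ be the set of users who rate item $i$. Since $\sum_i|S_i|\le nT$, at least half of the items satisfy $|S_i|\le2nT/m\le n/4$.

Now choose an item $i$ and a $k$-set $M$ uniformly at random. Change $L_{u,i}$ to $1$ for all $u\in M$. If $|S_i|\le 2nT/m$, then
$$\Pr[M\cap S_i=\varnothing]\ge\Big(1-\frac{4|S_i|}{3n}\Big)^k\ge e^{-2k|S_i|/n}\ge e^{-4kT/m},$$
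where we used $1-x\ge e^{-3x/2}$ for $0\le x\le1/3$. When $M\cap S_i=\varnothing$, the run is the same as on the zero matrix.

With probability at least $1-\delta$ over the random bits, the run on the zero matrix outputs only zeros. That output fails on the modified matrix, because $M$ has diameter zero. Therefore
$$\delta\ge\tfrac12(1-\delta)e^{-4kT/m}.$$
It follows that $e^{4kT/m}\ge1/(4\delta)\ge\delta^{-1/2}$. ∎

### 4.2 A User Is Placed in the Wrong Community

**Proposition 4.** *Any algorithm with stretch $\rho\ge1$ has*
$$T\ge\frac1{48}\min\Big\{\frac m\rho,\ \frac nk\cdot\frac{\log(n/\delta)}{\log(6\rho)}\Big\}.$$

*Proof.* Assume $T<m/(48\rho)$. Proposition 3 gives $T\ge1$, so $m>48\rho$. Set
$$\beta=\lfloor\rho\rfloor+2\le3\rho,\qquad g=\min\Big\{\Big\lfloor\frac n{2k}\Big\rfloor,\Big\lfloor\frac m\beta\Big\rfloor\Big\}\ge2,\qquad h=\Big\lfloor\frac m{\beta g}\Big\rfloor\ge1 .$$
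Since $gh\ge m/(2\beta)$, we have $T<gh/8$.

**The instance.** Form $g$ disjoint blocks of $\beta h$ items. For each block, let $k$ *anchor* users like exactly the items of that block. At least $n/2$ users remain, and we call them *free*. Each free user independently picks a uniform block and a uniform set of $h$ *holes* in it. The user likes exactly the items of that block that are not holes.

A free user and the anchors of the same block form a community of diameter $h$. Success thus requires error at most $\rho h$ for every free user. Free rows from different blocks are at distance $2(\beta-1)h>2\rho h$. Hence a given output can succeed for at most one block.

**One free user.** Consider a deterministic strategy that asks one free user at most $T$ questions. On its all-zero path, suppose it asks about $s_c$ distinct items of block $c$. The output at the end of this path fails for at least $g-1$ blocks. At least $(g-1)/2\ge g/4$ of these satisfy
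$$s_c\le\frac{2T}{g-1}\le\frac{4T}{g}\le\frac h2 .$$
Given that the user picked such a block, all $s_c$ items are holes with probability
$$\prod_{a=0}^{s_c-1}\frac{h-a}{\beta h-a}\ge(2\beta)^{-s_c}.$$
In that case the strategy follows the all-zero path. Every strategy therefore fails with probability at least
$$\varphi=\tfrac14(2\beta)^{-\lfloor4T/g\rfloor}.$$

**All free users.** Fix the random bits and reveal the answers one at a time. The inputs consistent with a transcript form a product set. Given the transcript, the free rows are therefore independent, each conditioned only on its own answers.

Let $V_u$ be the best success probability for free user $u$, given the answers of $u$ and the number of questions that $u$ has left. A question to $u$ changes only $V_u$, and by optimality it does not increase $V_u$ in conditional expectation. So $\prod_uV_u$ is a supermartingale. At the end it bounds the conditional probability that all free users succeed. Hence
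$$1-\delta\le(1-\varphi)^{n/2}\le e^{-\varphi n/2},$$
which gives $\varphi\le4\delta/n$.

**Conclusion.** Since $n/\delta\ge64$,
$$(2\beta)^{\lfloor4T/g\rfloor}\ge\frac n{16\delta}\ge(n/\delta)^{1/3}.$$
In particular $T\ge g/4$. This excludes $g=\lfloor m/\beta\rfloor$, which would give $T\ge m/(24\rho)$. Thus $g=\lfloor n/(2k)\rfloor\ge n/(4k)$, and taking logarithms in the last display proves the claim. ∎

### 4.3 A Private Deviation Goes Unseen

**Proposition 5.** *Any algorithm with stretch $\rho<1$ has $T\ge(1-\delta)m-1$.*

*Proof.* Let user $1$ like one uniformly random item, and let all other ratings be zero. The whole population has diameter one, so the item must be identified. For fixed random bits, the all-zero path asks user $1$ about at most $T$ items, and its output is correct for at most one more. The success probability is at most $(T+1)/m$. ∎

**Remark 6.** The obstruction is also present at large diameters. Let user $1$ like a uniform set of $D\le m/4$ items, and suppose the user rates $T\le m/2$ distinct items. Given the answers, each unrated item is liked with the same probability, which is at most $1/2$. The expected error is then at least the expected number of unrated likes, namely $D(1-T/m)$.

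## 5 The Algorithm and its Approximate Cost: Heuristic Analysis

This section is informal and takes $G=1$ and $\varepsilon$ constant. Section 6 specifies the algorithm, and Appendix A contains the proof.

### 5.1 Overview of Algorithm

**Panels.** Each item is rated by about $(n/k)\log(mn)$ random users. Such a panel can tell whether a given set of users contains a noticeable fraction of $k$ users who like the item, and likewise for users who dislike it.

**Comparison.** The algorithm builds a list of items rated by everyone and measures distances on that list. An item is *contested* if some ball of logarithmic radius contains noticeably many users of each opinion. A random contested item is added to the list, and this is repeated until none remains.

**Prediction.** Each user reads the list until the average distance to the $k$ closest users becomes logarithmic. The panel ratings of those $k$ users supply the predictions. Different users stop at different places, which is how the algorithm adapts to each user's scale.

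### 5.2 Cost of Exploration

The panels take about $(m/k)\log(mn)$ rounds.

For the comparison phase, picture $n/k$ representative users joined by a minimum spanning tree, with edge lengths capped at about twice the ball radius. A contested item separates two nearby representatives and makes the tree heavier. The weight cannot exceed order $(n/k)\log(mn)$, and so neither can the number of common items.

### 5.3 Why No Constant Factor Is Lost

The items that are still contested have been sampled uniformly and at the highest rate, so the observed distances reflect them accurately. On every other item, the true and the empirical neighbors of a user are nearly unanimous and agree with each other. It then hardly matters which of the two sets is used. The argument compares the two sets item by item and never applies a triangle inequality to the errors.

## 6 Algorithm Pseudocode

### 6.1 Notation Used in the Algorithm

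A *feature* of item $i$ is a pair $f=(i,\theta)$ with $\theta\in[G]$. Put $x_u(f)=\mathbf 1\{L_{u,i}\ge\theta\}$. Then $d(u,v)$ is the number of features on which $u$ and $v$ differ. For $G=1$, features are just items.

After features $f_1,\dots,f_t$ have been selected, define
$$d_t(u,v)=\sum_{s\le t}\mathbf 1\{x_u(f_s)\ne x_v(f_s)\},\qquad d_t(u,M)=\frac1{|M|}\sum_{v\in M}d_t(u,v),$$
$$B_t(u,f,b)=\{v:\ d_t(u,v)\le W,\ x_v(f)=b\}.$$

A set of users is *large for item $i$* if at least $4\ell$ draws of the screening panel of $i$ belong to it. The parameters $W$ and $\ell$ are set in Section 6.3.

The set $H_t$ of *contested* features consists of all $f=(i,\theta)$ such that

- none of $f_1,\dots,f_t$ is a feature of $i$, and
- for some user $u$, both $B_t(u,f,0)$ and $B_t(u,f,1)$ are large for $i$.

The algorithm can compute $H_t$, since the panel of $i$ has rated $i$. Distances only grow, so
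$$H_{t+1}\subseteq H_t\setminus\{f_{t+1}\}.\tag{1}$$

### 6.2 Algorithm Pseudocode

**Algorithm Reconstruct** runs the following three procedures in order.

**Panels**

1. For each item, draw a *screening panel* of $K_1$ users and a *voting panel* of $K_2$ users. All draws are independent and uniform.
2. Each user rates every item on whose panels that user appears.

**Compare**

1. Draw a uniformly random ordering of all features. Set $t=0$.
2. While $H_t\neq\varnothing$, let $f_{t+1}$ be the first element of $H_t$ in the ordering, have every user rate its item, and increase $t$ by one.
3. Let $\tau$ be the final value of $t$.

**Predict** (for each user $u$)

1. Let $\tau_u$ be the first $t\le\tau$ with $\min_{|M|=k}d_t(u,M)\ge\lambda$. If there is none, let $\tau_u=\tau$.
2. Let $\widehat N_u$ consist of the $k$ users closest to $u$ in $d_{\tau_u}$, with ties broken by index.
3. For each feature $f$ of an item rated during Compare, set $\widehat x_u(f)=x_u(f)$.
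4. For every other feature $f=(i,\theta)$, the *voters* are the first $K_3$ draws of the voting panel of $i$ that lie in $\widehat N_u$. Let $y$ be the fraction of voters $v$ with $x_v(f)=1$, and set
$$\widehat x_u(f)=\begin{cases}0,&y\le3\gamma,\\ 1,&y\ge1-3\gamma,\\ \text{an independent Bernoulli}(y)\text{ bit},&\text{otherwise.}\end{cases}$$
If there are fewer than $K_3$ such draws, set $\widehat x_u(f)=0$.
5. Output $\widehat L_{u,i}=\sum_{\theta}\widehat x_u(i,\theta)$.

### 6.3 Choice of Algorithm Parameters

$$\gamma=\frac\varepsilon{20},\qquad \ell=\log\frac{8m^2n^2G}\delta,\qquad \lambda=\frac\ell{\gamma^2},\qquad W=\Big\lceil\frac{\lambda+1}\gamma\Big\rceil,$$
$$K_1=\Big\lceil\frac{10n\ell}{\gamma k}\Big\rceil,\qquad K_3=\Big\lceil\frac\ell{\gamma^3}\Big\rceil,\qquad K_2=\Big\lceil\frac{4nK_3}k\Big\rceil .$$

### 6.4 Upper Bound for Reconstruct

**Theorem 7.** *Let $k\in[n]$, $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. For every matrix, with probability at least $1-\delta$,* Reconstruct *finishes within*
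$$C\Big(\frac m{\varepsilon^3}+\frac n{\varepsilon^4}\Big)\frac\ell k$$
*rounds and achieves $\mathrm{err}(u)\le(1+\varepsilon)R_k(u)$ for all $u$.*

Stopping the algorithm at this budget makes the bound on rounds deterministic and preserves the success guarantee. The computation is polynomial in $n,m,G,1/\varepsilon$ and $\log(1/\delta)$.

## Appendix A. Reconstruct Performance Analysis

We prove Theorem 7. Section A.1 collects the probabilistic estimates. The bounds on rounds (Section A.2) and on errors (Section A.3) then follow deterministically. All tail bounds come from Lemma 12 in Appendix C, with its parameter $\eta$ as indicated.

### A.1 Error Events

**Screening errors.** A screening panel is reused on sets that are chosen adaptively. The next lemma shows that this does no harm.

**Lemma 8.** *With probability at least $1-2m^2nGe^{-\ell}$, the following holds for every $t\le\tau$, every item $i$ with no feature among $f_1,\dots,f_t$, every feature $f$ of $i$, every user $u$ and every $b\in\{0,1\}$:*

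- *if $|B_t(u,f,b)|\ge\gamma k$, then this set is large for $i$;*
- *if $|B_t(u,f,b)|\le\gamma k/8$, then it is not large for $i$.*

*Proof.* Fix $i$. Consider an auxiliary run of Compare with the same ordering and panels, in which the features of $i$ are deleted from every contested set. This run is independent of the screening panel of $i$. It makes at most $m-1$ selections, so it defines at most $2mnG$ sets $B_t(u,f,b)$ with $f$ a feature of $i$.

Condition on the auxiliary run. For each such set $A$, the number $S$ of panel draws in $A$ is binomial with mean $\mu=K_1|A|/n$. Apply Lemma 12 with $\eta=1$.

- If $|A|\ge\gamma k$, then $\mu\ge10\ell$. Except with probability $e^{-\ell}$, we have $S\ge\mu/2-\ell\ge4\ell$.
- If $|A|\le\gamma k/8$, then $\mu\le11\ell/8$. Except with probability $e^{-\ell}$, we have $S\le2\mu+\ell<4\ell$.

The real and auxiliary runs make the same selections until the real run selects a feature of $i$. This follows by induction: if the first element of $H_t$ is not a feature of $i$, it remains first when those features are deleted. So every set in the statement occurs in the auxiliary run. A union bound over the sets and the items finishes the proof. ∎

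**Distance errors.** Define
$$\bar d_t(u,v)=\sum_{s=0}^{t-1}\frac{|\{f\in H_s:\ x_u(f)\ne x_v(f)\}|}{|H_s|}.$$

**Lemma 9.** *With probability at least $1-2n^2e^{-\ell}$, for all $u,v$ and all $t\le\tau$,*
$$d_t(u,v)\le(1+\gamma)\bar d_t(u,v)+\gamma\lambda,\qquad(1-\gamma/2)\,\bar d_t(u,v)\le d_t(u,v)+\gamma\lambda .\tag{2}$$

*Proof.* Condition on the screening panels. The event that the first $t$ selections are $f_1,\dots,f_t$ says that $f_{s+1}$ is first in $H_s$ for each $s<t$. By (1), permuting the elements of $H_t$ among their own positions preserves this event. Hence, given the past, $f_{t+1}$ is uniform on $H_t$.

It follows that $\bar d_t(u,v)$ is the sum of the conditional means of the increments of $d_t(u,v)$. Apply Lemma 12 with $\eta=\gamma$, taking the increments after time $\tau$ to be zero, and note that $\ell/\gamma=\gamma\lambda$. ∎

**Voting errors.** Fix a user $u$. Let $\widehat a_f$ be the fraction of $\widehat N_u$ that disagrees with $u$ on feature $f$. Let $\widetilde a_f$ be the corresponding fraction of the voters.

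The voting panels are independent of the run of Compare, which determines $\widehat N_u$. By Lemma 12 with $\eta=1$, a given voting panel has at least $2K_3-\ell\ge K_3$ draws in $\widehat N_u$, except with probability $e^{-\ell}$. Given which draws lie in $\widehat N_u$, the voters are independent and uniform on that set. Lemma 12 with $\eta=\gamma$ then gives
$$\widetilde a_f\le(1+\gamma)\widehat a_f+\gamma^2 .\tag{3}$$
Over all users, items and features, these statements fail with probability at most $2nmGe^{-\ell}$.

**Rounding errors.** Let $\pi_f$ be the probability that $\widehat x_u(f)\ne x_u(f)$, given everything except the Bernoulli bits in Predict. The error of $u$ is at most the number of wrong bits. By Lemma 12 with $\eta=\gamma$, except with probability $ne^{-\ell}$, every user satisfies
$$\mathrm{err}(u)\le(1+\gamma)\sum_f\pi_f+\gamma\lambda .\tag{4}$$

**Overloaded users.** By Lemma 12 with $\eta=1$, except with probability $ne^{-\ell}$, no user is drawn for panels more than
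$$2m(K_1+K_2)/n+\ell\tag{5}$$
times.

The five failure probabilities sum to at most $8m^2n^2Ge^{-\ell}=\delta$. For the rest of this appendix we assume that none of the failures occurs.

### A.2 Bounding the Number of Rounds

By (5), Panels takes $O(m\ell/(\gamma^3k)+\ell)$ rounds. Predict takes none. Compare takes $\tau$ rounds, which the next lemma bounds.

**Lemma 10.** *Let $q=\lceil8n/(\gamma k)\rceil$. Then $\tau\le4q(2W+1)=O(n\ell/(\gamma^4k))$.*

*Proof.* Fix the run. For a tuple of users $z=(z_1,\dots,z_q)$, give the edge $\{a,b\}$ of the complete graph on $[q]$ the weight
$$\min\{d_t(z_a,z_b),\,2W+1\}.$$
Let $\Psi_t(z)$ be the weight of a minimum spanning tree. It is nondecreasing in $t$, starts at zero, and is at most $q(2W+1)$.

Let $t<\tau$ and $f=f_{t+1}$. By Lemma 8, there is a user $u$ for which both $A_0=B_t(u,f,0)$ and $A_1=B_t(u,f,1)$ have more than $\gamma k/8$ members. We claim that
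$$z\text{ meets both }A_0\text{ and }A_1\quad\Longrightarrow\quad\Psi_{t+1}(z)\ge\Psi_t(z)+1 .\tag{6}$$

Cut $[q]$ according to the value of $x_{z_a}(f)$. Let $e$ be a crossing edge with the smallest $d_t$-length. This length is at most $2W$, because both $A_0$ and $A_1$ lie within distance $W$ of $u$. At time $t+1$ all crossing lengths grow by one. So the weight of $e$ grows by exactly one, and $e$ is still a lightest crossing edge.

By the cut property, some minimum spanning tree at time $t+1$ contains $e$. At time $t$ that same tree had weight at most $\Psi_{t+1}(z)-1$. This proves (6).

Now draw $z$ uniformly from $[n]^q$. It misses each $A_b$ with probability at most $(1-\gamma k/(8n))^q\le \exp(-1)$. It therefore meets both with probability more than $1/4$. By (6), $\mathbb E_z\Psi_t(z)$ grows by at least $1/4$ at each step, so $\tau/4\le q(2W+1)$. ∎

### A.3 Bounding the Error

Fix a user $u$. Let $N$ be a $k$-set attaining $R=R_k(u)$, and write $\widehat N=\widehat N_u$. Let $a_f$ be the fraction of $N$ that disagrees with $u$ on $f$, so that
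$$\sum_fa_f=R .$$

Let $\sigma$ be the first $t\le\tau$ with $d_t(u,N)\ge\lambda$, or $\sigma=\tau$ if there is none. Then $\sigma\le\tau_u$. Both $d_t(u,N)$ and $\min_{|M|=k}d_t(u,M)$ grow by at most one per step. Hence
$$d_\sigma(u,N)\le\lambda+1,\qquad d_\sigma(u,\widehat N)\le d_{\tau_u}(u,\widehat N)\le\lambda+1 .\tag{7}$$

We use three numerical inequalities, valid for $0\le\gamma\le1/20$:
$$\frac{1+\gamma}{(1-\gamma/3)(1-3\gamma)}\le1+6\gamma,\qquad\frac{(1+2\gamma)(1+\gamma)}{(1-\gamma/2)(1-\gamma)}\le1+6\gamma,\qquad(1+\gamma)(1+6\gamma)^2+\gamma\le1+20\gamma .\tag{8}$$
Each left side is convex in $\gamma$, so it suffices to check the two endpoints.

**Lemma 11.**

*(a) Every feature satisfies $\pi_f\le(1+6\gamma)\widehat a_f$.*

*(b) If $f\notin H_\sigma$ and $\pi_f>0$, then $a_f\ge1-2\gamma$.*

*Proof.* Both parts are trivial if $\pi_f=0$, so assume $\pi_f>0$. Then the item of $f$ was not rated during Compare. The voting rule gives
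$$\widetilde a_f>3\gamma\qquad\text{and}\qquad\pi_f\le\frac{\widetilde a_f}{1-3\gamma}.$$

For (a), note that $\gamma^2\le\gamma\widetilde a_f/3$. So (3) yields $(1-\gamma/3)\widetilde a_f\le(1+\gamma)\widehat a_f$, and the first inequality in (8) applies.

For (b), since $f\notin H_\sigma$, one of the two sets $B_\sigma(u,f,b)$ is not large. By Lemma 8 that set has fewer than $\gamma k$ members. By (7) and Markov's inequality, at most $\gamma k$ members $v$ of $N$ have $d_\sigma(u,v)>W$, and the same holds for $\widehat N$. Thus at most $2\gamma k$ members of $N$, and at most $2\gamma k$ members of $\widehat N$, take the value $b$ on $f$.

If $x_u(f)\ne b$, then $\widehat a_f\le2\gamma$. By (3) this gives $\widetilde a_f\le2\gamma+3\gamma^2\le3\gamma$, a contradiction. So $x_u(f)=b$, and $a_f\ge1-2\gamma$. ∎

We finish the proof of Theorem 7 by considering two cases.

**Case I: $d_\sigma(u,N)<\lambda$.** Here $\sigma=\tau$, so $H_\sigma$ is empty. By Lemma 11(b),
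$$\mathrm{err}(u)\le|\{f:\pi_f>0\}|\le\frac R{1-2\gamma}\le(1+\varepsilon)R .$$

**Case II: $d_\sigma(u,N)\ge\lambda$.** The selected features are distinct, so $R\ge\lambda$. Also $\sigma\ge1$. Define
$$\Omega=\sum_{t=0}^{\sigma-1}\frac1{|H_t|},\qquad w_f=\frac1\Omega\sum_{t=0}^{\sigma-1}\frac{\mathbf 1\{f\in H_t\}}{|H_t|}.$$
Then $w_f\in[0,1]$, and by (1), $w_f=1$ for $f\in H_\sigma$.

The average of $\bar d_\sigma(u,v)$ over $v\in N$ is $\Omega\sum_fw_fa_f$. Its average over $v\in\widehat N$ is $\Omega\sum_fw_f\widehat a_f$. Average the first inequality of (2) over $N$ and the second over $\widehat N$. Using (7) and $\gamma\lambda\ge1$, we get
$$\Omega\sum_fw_fa_f\ge\frac{(1-\gamma)\lambda}{1+\gamma},\qquad\Omega\sum_fw_f\widehat a_f\le\frac{(1+2\gamma)\lambda}{1-\gamma/2}.$$
The second inequality in (8) now gives
$$\sum_fw_f\widehat a_f\le(1+6\gamma)\sum_fw_fa_f .\tag{9}$$

Next, every feature satisfies
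$$\pi_f\le(1+6\gamma)\big(w_f\widehat a_f+(1-w_f)a_f\big).\tag{10}$$
For $f\in H_\sigma$ this is Lemma 11(a). For $f\notin H_\sigma$, Lemma 11(b) also gives $\pi_f\le a_f/(1-2\gamma)\le(1+6\gamma)a_f$, and (10) is a convex combination of the two bounds.

Summing (10) and applying (9) yields $\sum_f\pi_f\le(1+6\gamma)^2R$. Finally, by (4), the bound $\lambda\le R$ and the third inequality in (8),
$$\mathrm{err}(u)\le\big((1+\gamma)(1+6\gamma)^2+\gamma\big)R\le(1+\varepsilon)R .$$
This completes the proof of Theorem 7. ∎

## Appendix B. Optimal Number of Rounds: Proof of Theorem 1 and Corollary 2

**Theorem 1.** Part (i) follows from Theorem 7, since $\ell=O(\log(mnG/\delta))$. Part (ii) follows from Propositions 3 and 4, since the larger of two terms is at least half their sum. Part (iii) is Proposition 5.

For the last assertion, the upper bound comes from part (i) with $\varepsilon=\min\{1,\rho-1\}$, or from having every user rate all $m$ items. For the lower bound, put $Q=(m+n)\log(mn/\delta)$.

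- If $m\le n$, then $Q\le4n\log(n/\delta)$.
- If $m>n$ and $\delta\le1/m$, then $Q\le6m\log(1/\delta)$.

In both cases part (ii) gives $T=\Omega(\min\{m,Q/k\})$ for fixed $\rho$. ∎

**Corollary 2.** Let $M$ be a group with center $c$. Since $|M|\ge k$, each $R_k(u)$ is at most the average of $d(u,v)$ over $v\in M$. The triangle inequality gives
$$\sum_{u\in M}R_k(u)\le\frac1{|M|}\sum_{u,v\in M}d(u,v)\le2\sum_{u\in M}\|L_u-c\|_1 .$$
Summing over the groups proves the corollary. ∎

## Appendix C. Concentration Lemma

The following is the standard martingale form of the Chernoff bound.

**Lemma 12.** *Let $X_1,X_2,\dots$ be $\{0,1\}$-valued and adapted to a filtration $(\mathcal F_t)$. Put*
$$S_t=\sum_{s\le t}X_s,\qquad \bar S_t=\sum_{s\le t}\mathbb E[X_s\mid\mathcal F_{s-1}].$$
*For $\eta\in(0,1]$ and $\ell>0$, each of the following holds with probability at least $1-e^{-\ell}$:*

- *$S_t\le(1+\eta)\bar S_t+\ell/\eta$ for all $t$;*
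- *$(1-\eta/2)\bar S_t\le S_t+\ell/\eta$ for all $t$.*

*Proof.* For every real $a$, the process $\exp(aS_t-(e^a-1)\bar S_t)$ is a nonnegative supermartingale starting at one, because $1+x\le e^x$. By Ville's inequality it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. For the first statement take $a=\eta$ and use $e^\eta-1\le\eta+\eta^2$. For the second take $a=-\eta$ and use $1-e^{-\eta}\ge\eta-\eta^2/2$. ∎
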